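\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\GN}{\mathcal{G}^{N}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\NS}{N\setminus S}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\title{A Basis-Free Proof of the Characterization of the Shapley-Hodge Associated Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shapley-Hodge associated game of a finite TU-game is the average of the game and its dual. Mastropietro and Vaccarino characterized it by five axioms, through a case analysis on the basis of unanimity games. We prove their theorem without decomposing the game: given a coalition, a single payment to a player outside it makes the coalition worth as much as its complement, and the formula follows in one line. The same argument applies to superadditive games and allows linearity to be dropped in favour of a weak invariance axiom. We also give a short self-contained proof of their characterization by a Poisson equation.
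\end{abstract}

\noindent{\small\textbf{\textit{MSC 2020:}} 91A12, 05C50}

\section{Introduction}

Generalized values measure the strength of the coalitions in a cooperative game, as ordinary values do for single players \cite{MKF}. Mastropietro and Vaccarino \cite{MV} treat them as \emph{game maps}, that is, as transformations of the space $\GN$ of games on a finite player set $N$. They single out the map $\chi$ given by
\begin{equation}\label{eq:chi}
\chi_u(S)=\frac12\bigl(u(N)+u(S)-u(\NS)\bigr),\qquad u\in\GN,\ S\subseteq N,
\end{equation}
and call $\chi_u$ the Shapley-Hodge associated game, or SHoGa. Their main theorem says that $\chi$ is the only game map satisfying average efficiency, the null coalition axiom, bilaterality, the constant sum axiom and linearity.

The proof in \cite[Section 2.3]{MV}, which is the only one we know of, follows the method of Shapley \cite{Shapley}. It quotes the fact that the unanimity games form a basis of $\GN$ and reduces to these games by linearity. It then separates three cases, according to whether a coalition misses, contains or splits the set that defines the unanimity game. A final lemma determines the worth of the grand coalition.

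We keep that last step, which takes one sentence, and replace the basis, the reduction and the three cases by one observation. Pay the amount $u(S)-u(\NS)$ to a player outside $S$. The coalition $S$ is null for this payment, so the number assigned to it does not change. But $S$ and $\NS$ now have equal worth, so this number is half of the new total. That is formula \eqref{eq:chi}.

Translating a game until it becomes symmetric is an old device. It is how one derives the standard solution of two-person games from efficiency, symmetry and covariance; see, for instance, Hart and Mas-Colell \cite{HM}. Moreover, it is already observed in \cite[Section 3]{MV} that $\chi_u(S)$ is the Shapley value of $S$ in the two-person quotient game between $S$ and $\NS$. What we add is that the translation can be carried out in the original game, at a single player. Thus one never has to show that a map satisfying the axioms depends only on the quotient game. None of these earlier results is used in our proofs.

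Section~\ref{sec:ax} contains the proof, and Section~\ref{sec:prop} extends it to weaker axioms and smaller domains. Section~\ref{sec:hodge} treats the second characterization in \cite{MV}, which was modelled on the work of Stern and Tettenhorst \cite{ST}. The gain there is more modest: we condense the computation of \cite{MV} and dispense with the Hodge theory that precedes it.

\section{Axiomatic characterization}\label{sec:ax}

\subsection{Preliminaries}

Throughout, $N=\{1,\dots,n\}$ with $n\ge1$. A \emph{game} is a real function $u$ on the subsets of $N$ with $u(\emptyset)=0$, and $\GN$ is the vector space of all games. A coalition $S\subseteq N$ is \emph{bilateral} for $u$ when $u(S)=u(\NS)$. It is \emph{null} for $u$ when $u(S\cup T)=u(T)$ for every $T\subseteq\NS$. A \emph{game map} is any function $\gamma\colon\GN\to\GN$, written $u\mapsto\gamma_u$. Since $\chi_u(\emptyset)=0$, formula \eqref{eq:chi} defines a game map.

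For $j\in N$, let $\theta_j(T)=1$ if $j\in T$ and $\theta_j(T)=0$ otherwise. Passing from $u$ to $u+c\,\theta_j$ amounts to paying $c\in\R$ to player $j$.

\subsection{The axioms and the proof}

\begin{defin}[\cite{MV}]\label{def:axioms}
The axioms on a game map $\gamma$ are the following, each required for all $u,v\in\GN$, $S\subseteq N$ and $a,b\in\R$.
\begin{itemize}[labelwidth=1.6cm,align=left,leftmargin=1.9cm]
\item[\textup{AvEFF}] Average efficiency: $\sum_{T\subseteq N}\gamma_u(T)=2^{n-1}u(N)$.
\item[\textup{NLL}] Null coalition: $\gamma_u(S)=0$ whenever $S$ is null for $u$.
\item[\textup{BLT}] Bilaterality: $\gamma_u(S)=\gamma_u(\NS)$ whenever $S$ is bilateral for $u$.
\item[\textup{CS}] Constant sum: $\gamma_u(S)+\gamma_u(\NS)=\gamma_u(N)$.
\item[\textup{LIN}] Linearity: $\gamma_{au+bv}=a\gamma_u+b\gamma_v$.
\end{itemize}
\end{defin}

\begin{thm}[Mastropietro--Vaccarino]\label{thm:main}
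A game map $\gamma$ satisfies \textup{AvEFF, NLL, BLT, CS} and \textup{LIN} if and only if $\gamma=\chi$.
\end{thm}

\begin{proof}
Let $\gamma$ satisfy the axioms. Summing CS over the $2^{n-1}$ pairs of complementary coalitions and comparing with AvEFF, we get $\gamma_v(N)=v(N)=\chi_v(N)$ for every game $v$.

Now let $u\in\GN$ and $S\ne N$. Pick $j\in\NS$ and put
\[
c=u(S)-u(\NS),\qquad v=u+c\,\theta_j .
\]
Since $j\notin S$, the coalition $S$ is null for $c\,\theta_j$. It is bilateral for $v$, because $v(\NS)=u(\NS)+c=u(S)=v(S)$. Hence
\begin{equation}\label{eq:line}
\gamma_u(S)\overset{\text{LIN, NLL}}{=}\gamma_v(S)\overset{\text{BLT, CS}}{=}\frac{\gamma_v(N)}{2}=\frac{u(N)+c}{2}=\chi_u(S).
\end{equation}

Conversely, $\chi$ is linear, and $\chi_u(S)+\chi_u(\NS)=u(N)=\chi_u(N)$ gives CS and AvEFF. If $S$ is bilateral for $u$, then $\chi_u(S)=\chi_u(\NS)=u(N)/2$. If $S$ is null for $u$, then $u(S)=0$ and $u(N)=u(\NS)$, so $\chi_u(S)=0$.
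\end{proof}

\begin{rmk}\label{rmk:eff}
The statement in \cite{MV} labels the first axiom EFF, but the axiom defined before it and used in its proof is AvEFF. Later in that paper, EFF denotes the condition $\sum_{T}\gamma_u(T)=u(N)$. This reading is covered too. The other four axioms are unaffected by multiplying $\gamma$ by a nonzero constant, so Theorem~\ref{thm:main}, applied to $2^{n-1}\gamma$, shows that EFF, NLL, BLT, CS and LIN characterize
\[
\chi':=2^{1-n}\chi .
\]
\end{rmk}

\section{Properties that suffice to determine SHoGa}\label{sec:prop}

The axioms LIN and NLL enter only in the first equality of \eqref{eq:line}, and the rest of that line concerns the single game $v$. The proof therefore gives more than the theorem.

\begin{prop}\label{prop:domain}
Let $\DD\subseteq\GN$ be such that $u+c\,\theta_j\in\DD$ for all $u\in\DD$, $j\in N$ and $c\ge0$. A map $\gamma\colon\DD\to\GN$ agrees with $\chi$ on $\DD$ if and only if it satisfies \textup{AvEFF, BLT} and \textup{CS} on $\DD$, together with
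\begin{equation}\label{eq:out}
\gamma_{u+c\,\theta_j}(S)=\gamma_u(S)\qquad (u\in\DD,\ S\subseteq N,\ j\in\NS,\ c\ge0).
\end{equation}
\end{prop}

\begin{proof}
Adding $c\,\theta_j$ with $j\notin S$ raises $u(N)$ and $u(\NS)$ by $c$ and leaves $u(S)$ unchanged. So $\chi$ satisfies \eqref{eq:out}, and the other axioms were checked above.

Let $\gamma$ satisfy the four conditions. As before, $\gamma_v(N)=v(N)$ for all $v\in\DD$, so $\gamma$ and $\chi$ agree at $N$, and trivially at $\emptyset$. Fix $u\in\DD$. By CS, it suffices to prove $\gamma_u(S)=\chi_u(S)$ for one member $S$ of each remaining complementary pair. Choose it with $u(S)\ge u(\NS)$. Then $c\ge0$ in \eqref{eq:line}, so $v\in\DD$ and the first equality there holds by \eqref{eq:out}. The other equalities hold as before.
\end{proof}

For example, $\DD$ may be the class of superadditive games, or that of monotone games. Condition \eqref{eq:out} is an analogue for coalitions of Chun's coalitional strategic equivalence \cite{Chun}, restricted to one-player unanimity games. It follows from the analogue of Young's marginality \cite{Young}, which asks that $\gamma_u(S)$ depend on $u$ only through the numbers $u(S\cup T)-u(T)$, $T\subseteq\NS$. Indeed, a payment to a player outside $S$ changes none of these numbers.

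\section{Hodge characterization}\label{sec:hodge}

\subsection{The inclusion graph}

Let $G$ be the graph whose vertices are the subsets of $N$, with an edge $(A,B)$ whenever $A\subsetneq B$. For $S\subseteq N$, let $G_S$ have the same vertices and only those edges with $B\setminus A=S$. The Laplacian $\mathrm{d}^*\mathrm{d}$ of a graph sends a real function $x$ on the vertices to the function
\[
A\longmapsto\sum_{B\sim A}\bigl(x(A)-x(B)\bigr),
\]
where $B\sim A$ means that an edge joins $A$ and $B$, in either direction. We use only this formula. Write $L$ and $L_S$ for the Laplacians of $G$ and $G_S$.

\subsection{Poisson equation}

\begin{thm}[Mastropietro--Vaccarino]\label{thm:poisson}
For every $u\in\GN$ and $S\subseteq N$, the equation $Lx=L_Su$ has exactly one solution $x=u_S$ in $\GN$, and $u_S(N)=\chi'_u(S)$.
\end{thm}

\begin{proof}
Let $Z$ be the space of functions on the vertices whose values sum to zero. Both $L$ and $L_S$ take values in $Z$, since each edge contributes opposite amounts at its two ends. For $x\in\GN$, keeping only the edges at $\emptyset$ gives
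\[
\sum_A x(A)\,Lx(A)=\sum_{A\subsetneq B}\bigl(x(B)-x(A)\bigr)^2\ge\sum_B x(B)^2 .
\]
So $L\colon\GN\to Z$ is injective. Both spaces have dimension $2^n-1$, so it is bijective, and $u_S$ exists and is unique.

In $G$, each of $N$ and $\emptyset$ is adjacent to all other vertices. Hence, for $x\in\GN$,
\[
Lx(N)-Lx(\emptyset)=\sum_B\bigl(x(N)-x(B)\bigr)+\sum_B x(B)=2^n x(N).
\]
In $G_S$ with $S\neq\emptyset$, the only neighbour of $N$ is $\NS$ and the only neighbour of $\emptyset$ is $S$. Hence
\[
L_Su(N)-L_Su(\emptyset)=u(N)-u(\NS)+u(S)=2\chi_u(S),
\]
and for $S=\emptyset$ all three expressions vanish. Taking $x=u_S$ gives $2^nu_S(N)=2\chi_u(S)$.
\end{proof}

The idea of reading the equation at $\emptyset$ and $N$ is that of \cite[Section 4.2]{MV}. Existence and uniqueness are obtained there from the Hodge decomposition of the edge space and the description of the kernel of a Laplacian. The first paragraph above replaces these by the standard energy identity and a dimension count.

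\subsection{Example}

\begin{ex}
Take the bankruptcy game considered in \cite{MV}: $n=3$, $u(N)=200$, $u(\{2,3\})=100$, and $u=0$ elsewhere. Let $S=\{2,3\}$. After a payment of $100$ to player~$1$, both $S$ and $\{1\}$ are worth $100$, and $N$ is worth $300$. The axioms therefore force $\gamma_u(S)=150$, and then $\gamma_u(\{1\})=200-150=50$. By Theorem~\ref{thm:poisson}, the solution of the Poisson equation has $u_S(N)=300/8$.
\end{ex}

\section{Conclusions}

The axioms of Mastropietro and Vaccarino determine each number $\gamma_u(S)$ through a single translate of $u$, in which $S$ is bilateral. The resulting proof needs no basis of the space of games, and it produces formula \eqref{eq:chi} without requiring it to be known in advance. With linearity and the null coalition axiom replaced by \eqref{eq:out}, it applies to every class of games closed under nonnegative payments to single players. The link with the Poisson equation rests on the fact that $\emptyset$ and $N$ are comparable with every coalition.

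\end{document}
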